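# On the limit law of the local $\hat R$ and the calibration of $\hat R_\infty$ for Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local $\hat R$ of Moins, Arbel, Dutfoy and Girard compares Markov chains at each quantile of the target, and is summarized by its supremum $\hat R_\infty$. Their limit theorem concerns one fixed quantile. We obtain the limit law of the supremum over all quantiles, for every chain with a spectral gap $1-\lambda$ and a continuous target. After weighting by the local effective sample size, and with no condition on the tails, the distribution function is asymptotically the Gumbel one of independent sampling, raised to a power between $(1-\lambda)/(1+\lambda)$ and $1$. Both bounds are sharp. Independent sampling is thus the least favourable case, which yields an explicit threshold. Without weighting, even the leading term depends on the sampler. We prove that shuffling batches between chains nevertheless calibrates $\hat R_\infty$ with asymptotically exact level.

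## 1 Introduction

Users of Markov chain Monte Carlo (MCMC) must decide from a finite run whether the output can be trusted. The usual practice is to run several chains and compare them through the statistic $\hat R$ of Gelman and Rubin (1992), or its rank-based version (Vehtari et al., 2021). Such a comparison requires knowing how large the statistic is when the sampler works correctly.

### 1.1 Diagnosing convergence locally

Let $\theta^{(i,j)}$ be draw $i\le n$ of chain $j\le m$, with $m\ge2$ fixed. Write $\hat F_j$ for the empirical distribution function of chain $j$, and $\hat F$ for the average of the $\hat F_j$. Moins et al. (2022) consider
$$
\hat B(x)=\frac1m\sum_{j}(\hat F_j(x)-\hat F(x))^2,\qquad \hat W(x)=\frac1m\sum_j\hat F_j(x)(1-\hat F_j(x)),
$$
and define $\hat R^2(x)=1+\hat B(x)/\hat W(x)$ and $\hat R_\infty=\sup_x\hat R(x)$. We set $0/0=0$.

Their main result, Proposition 3 in their Section 2.3, concerns independent chains that have converged to a common distribution $F$. It states that the law of $\hat R_\infty$ does not depend on $F$, and that for each fixed $x$,
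$$
\mathrm{ESS}(x)(\hat R^2(x)-1)\xrightarrow{d}\chi^2_{m-1},\tag{1}
$$
where $\mathrm{ESS}(x)$ is the local effective sample size.

### 1.2 Existing results and their limitations

**L1. The limit (1) is pointwise.** As its authors point out, it gives no threshold for the supremum. They obtain one by simulating independent draws.

**L2. Invariance does not remove the sampler.** The argument for independence from $F$ is that $\hat R_\infty$ is unchanged by increasing transformations. Such transformations preserve serial dependence, so it remains unclear what a simulation with independent draws says about a Markov chain.

**L3. Known extreme value limits exclude clustering in the tails.** For independent data, Eicker (1979) and Jaeschke (1979) obtained a Gumbel limit for the standardized empirical process, building on Darling and Erdős (1956). See Finner and Gontscharuk (2018) for two samples. Under dependence, the closest result we know is that of Qiu (2025), which follows Zhong et al. (2013). It treats $\beta$-mixing Gaussian sequences on a trimmed range of quantiles, where dependence disappears in the tails and the limit is unchanged. Metropolis chains behave differently, since rejections repeat extreme values. Drees (2000) and Kulik et al. (2019) allow such clustering, but they obtain Gaussian limits for tail processes and not the law of the standardized supremum.

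**L4. Resampling benchmarks lack a guarantee.** Cooper et al. (2024) shuffle blocks of draws to obtain a visual benchmark for a maximum of ordinary $\hat R$ statistics. They propose it as a heuristic.

Section 2.3 gives the limit laws and addresses L1–L3. Section 2.4 derives two thresholds and addresses L4. Examples follow in Section 2.5, multivariate parameters are considered in Section 3, and Section 4 concludes. Proofs are in the appendices.

## 2 Supremum of the local $\hat R$ under Markov dependence

### 2.1 Population version

Let $P$ be a Markov kernel on a standard Borel space, with invariant distribution $\pi$. Let $\theta^{(i,j)}=f(X^{(i,j)})$ for a real function $f$.

**Assumption (A).** The chains $X^{(\cdot,j)}$ are independent, have kernel $P$, and converge to $\pi$ in total variation. The distribution function $F$ of $f$ under $\pi$ is continuous. Finally,
$$
\lambda:=\sup\{\|Pg\|_{L^2(\pi)}:\ \pi(g)=0,\ \|g\|_{L^2(\pi)}=1\}<1 .
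$$

Neither reversibility nor a stationary start is required. Every reversible geometrically ergodic kernel has $\lambda<1$ (Roberts and Rosenthal, 1997). We put $\Lambda=(1+\lambda)/(1-\lambda)$.

For a stationary chain $(X_k)$, and identifying sets with their indicators, let
$$
\Sigma(g,h)=\sum_{k\in\mathbb Z}\mathrm{Cov}(g(X_0),h(X_k)),\qquad \tau(A)=\frac{\Sigma(A,A)}{\pi(A)(1-\pi(A))}.
$$
Thus $\tau(A)$ is the integrated autocorrelation time of $A$. We index quantiles by $t=\operatorname{logit}F(x)$, and set
$$
A_t=\{\operatorname{logit}F(f)\le t\},\qquad \tau_t=\tau(A_t),\qquad \gamma(s,t)=\frac{\tau(A_t\setminus A_s)}{\tau_s}\quad(s<t).
$$
Then $\mathrm{ESS}(x)=nm/\tau_t$. The ratio $\gamma$ compares the persistence of the chain in a thin slice with its persistence in the whole tail. Let $\underline\gamma_\pm$ and $\overline\gamma_\pm$ be its lower and upper limits as $s\to\pm\infty$ and $t-s\downarrow0$ jointly.

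### 2.2 Sample version

Let $Q_n(x)=nm(\hat R^2(x)-1)$. We study
$$
S_n=\sup_{0<F(x)<1}\mathrm{ESS}(x)(\hat R^2(x)-1),\qquad Q_n=\sup_xQ_n(x)=nm(\hat R^2_\infty-1).
$$
The first is the supremum of the statistic in (1). To compute it from the draws, we use a truncated variogram estimator (cf. Gelman et al., 2013). With $I^{(i,j)}_x=\mathbb I\{\theta^{(i,j)}\le x\}$, put
$$
\hat V_k(x)=\frac{\sum_{j}\sum_{i\le n-k}(I_x^{(i+k,j)}-I_x^{(i,j)})^2}{m(n-k)},\qquad
\hat\tau(x)=\max\Big\{1,\ 1+\sum_{k=1}^{\lceil\log n\rceil}\Big(2-\frac{\hat V_k(x)}{\hat F(x)(1-\hat F(x))}\Big)\Big\},
$$
and define $\hat S_n=\sup_xQ_n(x)/\hat\tau(x)$.

### 2.3 Convergence properties

Write $r=m-1$ and
$$
\beta_n=2\log\log n+r\log\log\log n-2\log\Gamma(r/2).
$$
Our main result is the uniform counterpart of (1).

**Theorem 1.** *Under (A), there is a deterministic sequence $\kappa_n\in[1/\Lambda,1]$ such that*
$$
\sup_{y\in\mathbb R}\Big|\mathbb P(S_n-\beta_n\le y)-\exp\big(-2\kappa_ne^{-y/2}\big)\Big|\longrightarrow0 .\tag{2}
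$$
*Moreover,*
$$
\tfrac12(\underline\gamma_-+\underline\gamma_+)\le\liminf\kappa_n\le\limsup\kappa_n\le\tfrac12(\overline\gamma_-+\overline\gamma_+).\tag{3}
$$
*In particular, $\kappa_n\to(\gamma_-+\gamma_+)/2$ when $\gamma$ has limits $\gamma_\pm$. For each $\lambda$, neither endpoint of $[1/\Lambda,1]$ can be improved.*

The sequence $\kappa_n$ plays the role of an extremal index. Independent draws give $\kappa_n\to1$, so no chain satisfying (A) makes $S_n$ asymptotically larger than they do. The reason is that two rare events can have only a very small negative covariance.

The same proof extends the Eicker–Jaeschke theorem to Markov chains, without trimming.

**Corollary 1.** *For one stationary chain satisfying (A), statements (2) and (3) hold with $r=1$ for*
$$
\sup_{0<F(x)<1}\frac{n(\hat F_1(x)-F(x))^2}{\tau_t\,F(x)(1-F(x))},\qquad t=\operatorname{logit}F(x).
$$

For the unweighted statistic, dependence affects the leading term.

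**Proposition 1.** *Assume (A).*

*(i) For each $\varepsilon>0$, $\mathbb P\big(1-\varepsilon\le Q_n/(2\log\log n)\le\Lambda+\varepsilon\big)\to1$.*

*(ii) Suppose $\tau_t\to\tau_\pm$ as $t\to\pm\infty$, and let $\tau_*=\max(\tau_-,\tau_+)$. There is a sequence $\beta_n'\sim2\log\log n$ such that $\mathbb P(Q_n/\tau_*-\beta'_n\le y)\to\exp(-2e^{-y/2})$ for all $y$.*

*(iii) If $(\tau_t-\tau_*)\log|t|\to0$ as $|t|\to\infty$, then $Q_n/\tau_*-S_n\to0$ in probability.*

In the setting of (ii), suppose that a threshold for $\hat R_\infty$ is simulated from $nm/\tau_0$ independent draws, to match an effective sample size measured in the bulk. Its type I error then tends to $1$ if $\tau_0<\tau_*$, and to $0$ if $\tau_0>\tau_*$.

### 2.4 Threshold elicitation

**Threshold for the weighted supremum.** The bound $\kappa_n\le1$ gives a threshold that depends only on $n$, $m$ and the level $\alpha$.

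**Proposition 2.** *Under (A), $\hat S_n-S_n\to0$ in probability. Hence, with $y_\alpha=-2\log(-\frac12\log(1-\alpha))$,*
$$
\mathbb P(\hat S_n>\beta_n+y_\alpha)=1-(1-\alpha)^{\kappa_n}+o(1)\le\alpha+o(1).
$$

**Threshold for $\hat R_\infty$.** We use a permutation form of the idea of Cooper et al. (2024). Cut $\{1,\dots,n\}$ into $K=\lfloor\sqrt n\rfloor$ consecutive batches whose lengths differ by at most one. A *shuffle* applies an independent uniform permutation of the chain labels within each batch. Let $\hat R^{(1)}_\infty,\dots,\hat R^{(N)}_\infty$ be computed on $N$ independent shuffles, with $N$ fixed, and put
$$
\hat p=\frac{1+\#\{1\le a\le N:\hat R_\infty^{(a)}\ge\hat R_\infty\}}{N+1}.
$$

**Proposition 3.** *(i) Under (A), $\hat p$ converges in distribution to the uniform law on $\{1/(N+1),\dots,1\}$.*

*(ii) For arbitrary chains, suppose that at some $x$ the $\hat F_j(x)$ converge in probability to constants that are not all equal. Then $\mathbb P(\hat p=1/(N+1))\to1$.*

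Thus, when $\alpha(N+1)$ is a positive integer, rejecting for $\hat p\le\alpha$ gives a consistent test with asymptotic level exactly $\alpha$. It requires no estimate of an effective sample size and no convergence of $\tau_t$ or $\gamma$.

### 2.5 Illustrative examples

The calculations are in Appendix B.

**Example 1: Gaussian autoregression.** For every autoregressive coefficient in $(-1,1)$,
$$
\mathbb P(Q_n-\beta_n\le y)\to\exp(-2e^{-y/2}).
$$
The correct scaling is the raw sample size $nm$, however strong the autocorrelation is in the bulk.

**Example 2: Random walk Metropolis on a Gaussian target.** With centred Gaussian increments of any fixed variance,
$$
\mathbb P(Q_n/3-\beta_n\le y)\to\exp(-2e^{-y/2}).
$$
The target is as in Example 1, but $\hat R_\infty^2-1$ is asymptotically three times larger.

**Example 3: Random walk Metropolis on a Laplace target.** Take the density $e^{-|x|}/2$ and centred Gaussian increments $\xi$. Let $(\zeta_k)$ be the random walk from $0$ whose step is $\xi$ with probability $\min(1,e^{-\xi})$, and $0$ otherwise. With $\omega=\mathbb P(\zeta_1=0)$,
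$$
\tau_*=1+2\sum_{k\ge1}\mathbb E\min(1,e^{\zeta_k}),\qquad \kappa_n\to\frac{1+\omega}{(1-\omega)\tau_*}<1 .
$$
Even the weighted supremum is therefore not asymptotically distribution-free.

**Example 4: Extremal chains.** Let $\pi$ be uniform on $(0,1)$. The kernel $\lambda I+(1-\lambda)\pi$ has $\tau_t=\Lambda$ and $\kappa_n\to1$. Now partition $(0,1)$ into intervals of length $\varepsilon$ on the logit scale, and let $P_\varepsilon$ resample uniformly within the current interval. The kernel $\lambda P_\varepsilon+(1-\lambda)\pi$ has the same gap, and $\limsup\kappa_n\le1/\Lambda+O(\varepsilon)$.

**Example 5: A chain without a spectral gap.** From $u\in(0,1)$, stay put with probability $1-\sqrt u$, and otherwise draw from the density $u'\mapsto\frac32\sqrt{u'}$. The stationary chain satisfies the central limit theorem behind (1) at every quantile, yet $\mathbb P(Q_n\ge n^{1/4})\to1$. The pointwise assumption of Moins et al. is thus insufficient for Proposition 1.

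## 3 Multivariate extension

For a parameter in $\mathbb R^d$, Moins et al. first test the $d$ margins with a Bonferroni correction. Using the same shuffles for all margins makes this correction unnecessary.

**Corollary 2.** *Let $d$ be fixed and let (A) hold for each of $f_1,\dots,f_d$. Then Proposition 3(i) holds for the maximum of the $d$ marginal statistics $\hat R_\infty$.*

Their second step takes a supremum over lower orthants, and the univariate law does not carry over to it. To see this, note that a set containing $\nu$ draws, all from one chain, gives
$$
nm(\hat R^2-1)=r\nu/(1-\nu/n)\ge r\nu.\tag{4}
$$
For independent draws of $(U,1-U)$ with $U$ uniform, the lower orthants are all the intervals of values of $U$. By the classical law of the maximal spacing, the largest gap left by chains $2,\dots,m$ has length $(1+o_P(1))\log n/(rn)$. It therefore contains $(1+o_P(1))\log n/r$ draws of chain $1$. By (4), the orthant statistic is at least $(1-o_P(1))\log n$, whereas its univariate order is $\log\log n$.

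## 4 Discussion

Under a spectral gap, the pointwise limit (1) extends to a limit law over all quantiles. Dependence enters through two quantities. The autocorrelation time of the tails sets the scale of $\hat R_\infty^2-1$. Once this scale is removed, the index $\kappa_n$ can only make the threshold for independent draws conservative.

Our results are asymptotic and concern independent, unsplit chains. Gumbel approximations on the $\log\log n$ scale converge slowly, so we expect the shuffling threshold to be the more useful one in practice. We have not studied its finite-sample error. Chains without a spectral gap and the orthant statistic remain open.

## Appendix A Proofs

### A.1 Notation and tools

Constants $c,C>0$ do not depend on $n$ and may change from line to line. Let
$$
u_t=\frac{e^t}{1+e^t},\quad v_t=u_t(1-u_t),\quad \sigma_t^2=\tau_tv_t,\quad g_t=\frac{\mathbb I_{A_t}-u_t}{\sigma_t},\quad\rho(s,t)=\Sigma(g_s,g_t),
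$$
and
$$
T=\lfloor\log n-40\log\log n\rfloor,\quad \delta=T^{-3},\quad\eta=T^{-1},\quad q=\lceil\log^2T\rceil,\quad\mathcal G=\delta\mathbb Z\cap[-T,T].
$$
Then $nv_T\asymp T^{40}$ and $|\mathcal G|\le3T^4$. Besides the inequalities of Dudley and Slepian, we use three known results.

**(T1)** (Jiang et al., 2018, Theorem 1.1.) For a stationary chain with $\lambda<1$, and centred functions with $|f_i|\le1$ and $\sum_i\pi(f_i^2)\le V$,
$$
\mathbb P\Big(\Big|\sum_i f_i(X_i)\Big|>z\Big)\le2\exp\big(-cz^2/(V+z)\big),\qquad c=c(\lambda).
$$

**(T2)** Let $M$ be the supremum of a continuous centred Gaussian field on a compact set, with maximal variance $w^2$, and let $\mu$ be a median of $M$. Then $b\mapsto\Phi^{-1}(\mathbb P(M\le b))$ is concave (Ehrhard, 1983). It is at least $(b-\mu)/w$ for $b\ge\mu$, by Gaussian isoperimetry (see Lifshits, 1995).

**(T3)** (Piterbarg, 1996; Liu and Ji, 2017, Theorem 2.1.) Let $V$ have $r$ independent centred Gaussian coordinates with covariance $e^{-|s-t|/2}$. Put $\Psi(b)=(b^2/2)^{r/2}e^{-b^2/2}/\Gamma(r/2)$. For $z>0$,
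$$
\mathbb P\Big(\sup_{[0,z]}|V|>b\Big)=(z+o(1))\Psi(b),\qquad b\to\infty.
$$
By monotonicity, this is uniform over bounded $z\ge0$.

We also smooth indicators in the standard way. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $z_l\in\mathbb R^r$ and levels $b_l\ge1$, let
$$
\phi(z)=\prod_l\chi\big((|z_l|-b_l)/\eta\big).
$$
This function lies between the indicators of $\{|z_l|\le b_l\ \forall l\}$ and $\{|z_l|\le b_l+\eta\ \forall l\}$. Its partial derivatives of order $k\le3$ are bounded by $C\eta^{-k}$. If two centred Gaussian vectors $G,G'$ of dimension $O(T^4)$ have covariances within $\Delta$ entrywise, Gaussian interpolation gives
$$
|\mathbb E\phi(G)-\mathbb E\phi(G')|\le CT^{10}\Delta.\tag{5}
$$

### A.2 Covariance estimates

**Lemma 1.**

*(i) $\Lambda^{-1}\mathrm{Var}_\pi g\le\Sigma(g,g)\le\Lambda\,\mathrm{Var}_\pi g$.*

*(ii) If $\pi(A)=p$ and $\pi(A')=p'$, then*
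$$
|\Sigma(A,A')|\le Cp^{3/4}p'^{1/4},\qquad\Sigma(A,A')\ge\pi(A\cap A')-Cpp'\log\frac e{pp'} .
$$
*In particular, $\tau(A)=\tau(A^c)\ge1-Cp\log(e/p)$.*

*(iii) $1-\rho(s,t)^2\ge\Lambda^{-2}(1-e^{-|t-s|})$ and $|\rho(s,t)|\le Ce^{-||s|-|t||/4}$.*

*(iv) Uniformly for $0<t-s\le c$, we have $\sigma_t/\sigma_s=1+O(\sqrt{t-s})$, $\rho(s,t)>0$, and*
$$
-2\log\rho(s,t)=(t-s)\big(\gamma(s,t)+O(\sqrt{t-s})\big).
$$

**Proof.** (i) Correlations at lag $k$ are at most $\lambda^{|k|}$ in absolute value, which gives the upper bound. For centred $g$, put $\tilde g=\sum_{k\ge0}P^kg$. Since $g=\tilde g-P\tilde g$,
$$
\Sigma(g,g)=\|\tilde g\|_2^2-\|P\tilde g\|_2^2\ge\Lambda^{-1}(\|\tilde g\|_2+\|P\tilde g\|_2)^2\ge\Lambda^{-1}\|g\|_2^2 .
$$

(ii) The covariance at lag $k$ is bounded in absolute value by both $p$ and $\lambda^{|k|}\sqrt{pp'}$, hence by their geometric mean. It is also at least $-\min(pp',\lambda^{|k|})$. Sum over $k$, keeping the exact term at $k=0$ for the lower bound.

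(iii) Under $\pi$, the correlation of $g_s$ and $g_t$ is $e^{-|t-s|/2}$. The first claim follows from (i) and the identity $1-\rho^2=\min_z\Sigma(g_s-zg_t,g_s-zg_t)$. For the second, apply (ii) to the smaller of $A_s,A_s^c$ and the smaller of $A_t,A_t^c$. Their probabilities are of order $e^{-|s|}\asymp\sigma_s^2$ and $e^{-|t|}\asymp\sigma_t^2$.

(iv) Let $A=A_t\setminus A_s$ and $h=\pi(A)=v_s(t-s)(1+O(t-s))$. Then $|\sigma_t-\sigma_s|\le\Sigma(A,A)^{1/2}\le C\sqrt h$. Projecting $\sigma_tg_t=\sigma_sg_s+\mathbb I_A-h$ on $g_s$ for the inner product $\Sigma$ gives
$$
\sigma_t^2(1-\rho^2)=\Sigma(A,A)-\Sigma(A,g_s)^2 .
$$
By (ii), applied to $A$ and the smaller of $A_s,A_s^c$, the last term is at most $Ch\sqrt{h/v_s}$. Hence $1-\rho^2=(t-s)(\gamma(s,t)+O(\sqrt{t-s}))$. As $\gamma\le\Lambda^2$ and $\rho$ is continuous with $\rho(s,s)=1$, the claims follow. ∎

### A.3 The Gaussian supremum

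Let $Y$ have $r$ independent centred Gaussian coordinates with covariance $\rho$. Let $w(t)$ be either $1$ or $\sqrt{\tau_t}$. For compact $J$, put
$$
M(J)=\sup_{t\in J}w(t)|Y(t)|,\qquad p_J(b)=\mathbb P(M(J)>b),\qquad w_J=\max_Jw .
$$
A centred Gaussian measure charges every ball about the origin, so (T2) shows that $M(J)$ has a continuous law. Write $M_T=M([-T,T])$, and let $b_T$ be its median. We call $I_k=\{k-1\le|t|\le k\}$, $1\le k\le T$, a *cell*. Each cell contains a piece of both tails, because the two tails may be correlated.

By Lemma 1(iv), increments of $wY$ have variance at most $C|t-s|$. By Dudley's bound, $Y$ has a continuous version and the medians of the $M(I_k)$ are bounded. Dudley's bound and (T2) also give
$$
\mathbb P(wY\text{ oscillates by more than }\eta\text{ between two adjacent points of }\mathcal G)\le CT^4e^{-cT}.\tag{6}
$$

The process $Y$ need not be locally stationary, so classical results such as Hüsler (1990) do not apply. We obtain the Gumbel shape from concavity instead.

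**Lemma 2.** *Let $b\asymp\sqrt{\log T}$, and let $J,J_1,J_2,\dots$ each be a union of at most $q^3$ cells. The following hold uniformly.*

*(i) $p_J(b)\le T^{-c}$, and $p_J(b+y/b)/p_J(b)=e^{-y/w_J^2}+o(1)$ for bounded $y$.*

*(ii) If any two of the $J_i$ are separated by at least $q-1$ cells, then*
$$
\mathbb P\Big(M\Big(\bigcup_iJ_i\Big)\le b\Big)=\exp\Big(-\sum_ip_{J_i}(b)\Big)+o(1).
$$

**Proof.** (i) By a union bound, the median $\mu$ of $M(J)$ is $O(\sqrt{\log q})=o(b)$. The function $k(z)=\Phi^{-1}(1-p_J(z))$ is concave. For $z\ge\mu$ it satisfies
$$
(z-\mu)/w_J\le k(z)\le z/w_J,
$$
where the upper bound comes from a single coordinate of maximal variance. This proves the first claim.

The chords of $k$ over $[b/2,b-1]$ and $[b+1,2b]$ both have slope $1/w_J+o(1)$. By concavity, so does every chord within $[b-1,b+1]$. Hence $k(b+y/b)=k(b)+(y+o(1))/(w_Jb)$. Since $k(b)\sim b/w_J$, Mills' ratio gives the second claim.

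(ii) By Lemma 1(iii), covariances between different $J_i$ are at most $Ce^{-q/4}$. By (5) and (6), the probability lies, up to $o(1)$, between the two products $\prod_i(1-p_{J_i}(b\pm2\eta))$. By (i), both equal $\exp(-(1+o(1))\sum_ip_{J_i}(b))$. ∎

**Lemma 3.** *We have $b_T\asymp\sqrt{\log T}$ and, for large $T$, $\frac12\le\sum_kp_{I_k}(b_T)\le q$. There are disjoint blocks $J_i$ of at most $q^3$ consecutive cells, covering all but $o(T)$ cells, such that the numbers $p_i=p_{J_i}(b_T)$ satisfy $\sum_ip_i\to\log2$ and*
$$
\mathbb P(M_T\le b_T+y/b_T)=\exp\Big(-\sum_ip_ie^{-y/w_{J_i}^2}\Big)+o(1)\tag{7}
$$
*uniformly for bounded $y$. Consequently, if $\varepsilon_T\sqrt{\log T}\to0$, then*
$$
\sup_b\mathbb P(|M_T-b|\le\varepsilon_T)\to0.\tag{8}
$$

**Proof.** A union bound gives $b_T\le C\sqrt{\log T}$ and $\sum_kp_{I_k}(b_T)\ge\frac12$. Apply Lemma 2(ii) to the cells in one residue class modulo $q$. At $b=c\sqrt{\log T}$ with $c$ small, the sum of their exceedance probabilities diverges, so $b_T\ge c\sqrt{\log T}$. At $b=b_T$, this sum is at most $\log2+o(1)$, since $\mathbb P(M_T\le b_T)=\frac12$. Adding over the $q$ classes gives $\sum_kp_{I_k}(b_T)\le q$.

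Group the cells into consecutive runs of length $q$, and classify the runs by their index modulo $q^2$. In some class, the $p_{I_k}(b_T)$ add up to at most $1/q$. Remove this class, and let the $J_i$ be the remaining blocks. By Lemma 2(i), the removed cells have total exceedance probability $O(1/q)$ at level $b_T+y/b_T$. Lemma 2 now gives (7), and $y=0$ gives $\sum_ip_i\to\log2$.

The exponentials in (7) are equicontinuous in $y$. They tend to $0$ and $1$ at the two ends of the line, uniformly for large $T$. This proves (8). ∎

For the rest of this subsection, $w\equiv1$. Slepian's inequality does not directly compare norms, but it does so asymptotically.

**Lemma 4.** *Let $E$ be compact with diameter at most $1$, and let $\psi:E\to[0,z]$ be continuous, with $z$ bounded. Uniformly as $b\to\infty$:*

*(i) if $\rho(s,t)\ge e^{-|\psi(s)-\psi(t)|/2}$ on $E$, then $p_E(b)\le(z+o(1))\Psi(b)$;*

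*(ii) if $0\le\rho(s,t)\le e^{-|\psi(s)-\psi(t)|/2}$ on $E$ and $\psi$ is onto, then $p_E(b)\ge(z-o(1))\Psi(b)$.*

**Proof.** Let $\mathcal A$ be the set of unit vectors $e$ with $\sup_E\langle e,Y\rangle>b$, and fix $\varepsilon\in(0,1)$. Since $\rho\ge0$, the sum $\langle e,Y(s)\rangle+\langle e',Y(t)\rangle$ has variance at most $4-\varepsilon^2$ whenever $|e-e'|\ge\varepsilon$. By (T2),
$$
\mathbb P(\operatorname{diam}\mathcal A>\varepsilon)\le\exp\Big(-\frac{(2b-C)^2}{2(4-\varepsilon^2)}\Big)=o(\Psi(b)).
$$
By orthogonal invariance, the direction of $Y$ at the first maximizer of $|Y|$ is uniform and independent of $M(E)$. It belongs to $\mathcal A$ when $M(E)>b$. Let $O$ be the positive orthant of the sphere, and $|O_\varepsilon|$ the normalized measure of its $\varepsilon$-neighbourhood. Then
$$
2^{-r}p_E(b)\le\mathbb P(\mathcal A\cap O\ne\emptyset)\le|O_\varepsilon|\,p_E(b)+o(\Psi(b)).
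$$
The same holds with $V\circ\psi$ in place of $Y$. On $O$ we have $\langle e,e'\rangle\ge0$, so Slepian's inequality compares the fields $\langle e,Y(t)\rangle$ and $\langle e,V(\psi(t))\rangle$ on $O\times E$. Apply (T3) and let $\varepsilon\downarrow0$, so that $|O_\varepsilon|\to2^{-r}$. ∎

**Lemma 5.** *The sequence $\kappa_n=\sum_ip_i/(2T\Psi(b_T))$ satisfies (3) and $\limsup\kappa_n\le1$.*

**Proof.** Write $b=b_T$, and fix a small $\varepsilon>0$. By Lemma 1(iv), there is $\ell$, the reciprocal of an integer, such that
$$
e^{-(\overline\gamma_\pm+\varepsilon)|t-s|/2}\le\rho(s,t)\le e^{-(\underline\gamma_\pm-\varepsilon)|t-s|/2}
$$
on every interval of length $\ell$ far enough in the corresponding tail. On all intervals of length $\ell$ we also have $\rho\ge e^{-C|t-s|}$. By Lemma 4(i), every unit interval therefore has exceedance probability $O(\Psi(b))$. Cutting $[-T,T]$ into intervals of length $\ell$, Lemma 4(i) and a union bound give the upper bound in (3).

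For the lower bound, shorten each interval to length $(1-\varepsilon)\ell$, leaving gaps of length $\varepsilon\ell$. By Lemma 1(iii), $|\rho|$ is bounded away from $1$ between distinct intervals. Applying (T2) to a sum, as in Lemma 4, shows that $|Y|$ exceeds $b$ on two given intervals with probability at most $e^{-(1+c)b^2/2}$, where $c$ depends on $\varepsilon\ell$. There are $O(Tq^3)$ pairs of intervals lying in a common block, and their total contribution is $o(T\Psi(b))$. Bonferroni's inequality within each block and Lemma 4(ii) give
$$
\sum_ip_i\ge(1-\varepsilon)(\underline\gamma_-+\underline\gamma_+-2\varepsilon-o(1))\,T\Psi(b).
$$
Letting $\varepsilon\downarrow0$ proves (3).

It remains to prove the bound $1$. Take grid points $-T\le s<t\le-\sqrt T$ with $t-s\le1$, and put $h=u_t-u_s$. Then $u_s\le e^{-\sqrt T}$ and $h\le C\sigma_s^2(t-s)$. Since $t-s\ge\delta$, also $\log(e/(u_sh))\le CT$. For large $T$, Lemma 1(ii) gives
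$$
\sigma_s\sigma_t\rho(s,t)=\sigma_s^2+\Sigma(A_s,A_t\setminus A_s)\ge\sigma_s^2\big(1-CTe^{-\sqrt T}(t-s)\big)\ge\sigma_s^2e^{-(t-s)/(2T)}.
$$
Thus
$$
\rho(s,t)\ge e^{-(\psi(t)-\psi(s))/2},\qquad\psi(t)=\log\sigma_t^2+t/T.
$$
As $\rho\le1$, the function $\psi$ is nondecreasing on this part of the grid. By Lemma 1(i), its increments over unit intervals are bounded, and they telescope to at most $T+C$.

Apply Lemma 4(i), with a translate of $\psi$, to the grid points of each unit interval at level $b-\eta$. By (6) and $\Psi(b-\eta)\sim\Psi(b)$, the exceedance probabilities of these unit intervals add up to at most $(1+o(1))T\Psi(b)$. The right tail is treated in the same way, using complements. The remaining $O(\sqrt T)$ unit intervals contribute $o(T\Psi(b))$. Hence $\sum_ip_i\le(2+o(1))T\Psi(b)$. ∎

### A.4 Gaussian approximation

We first take the chains stationary. The product chain $\mathbf X_i=(X^{(i,j)})_{j\le m}$ has the same $\lambda$, since $P$ preserves both the constants and the centred functions. Given a shuffle, each count $n\hat F_j(x)$ is a sum of time-dependent functions of $\mathbf X_i$, so (T1) applies to it.

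Let $H$ be an $r\times m$ matrix with orthonormal rows orthogonal to $(1,\dots,1)$. For $t=\operatorname{logit}F(x)$, put $Z(t)=\sqrt n\,(\hat F_j(x)-u_t)_{j\le m}/\sigma_t$. Then
$$
Q_n(x)/\tau_t=|HZ(t)|^2\,v_t/\hat W(x).\tag{9}
$$

**Lemma 6.** *The following hold uniformly over fixed shuffles, including the identity.*

*(i) $\sup\{Q_n(x):T\le|\operatorname{logit}F(x)|\le\infty\}=o_P(\log T)$.*

*(ii) If $T'\le T$ and $T'\to\infty$, then $\sup_{|t|\le T'}|Z(t)|^2\le C\log T'$ with probability tending to one, where $C=C(\lambda,m)$.*

*(iii) $\hat W(x)/v_t=1+O_P(T^{-19})$ uniformly for $|t|\le T$, and*
$$
\sup_{|t|\le T}w|HZ|=\max_{\mathcal G}w|HZ|+O_P(T^{-1/2}).
$$

**Proof.** Let $\nu(I)$ count the values $F(\theta)$ of one shuffled chain in an interval $I\subset[0,1]$. By (T1), $\|\nu(I)-n|I|\|_4\le C\sqrt{1+n|I|}$. Subdivide $I$ dyadically down to length of order $1/n$. The largest centred count among the $2^l$ intervals of level $l$ has $L^4$ norm at most $C2^{-l/4}\sqrt{n|I|}$. Summing over levels, and using monotonicity within the smallest intervals, gives
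$$
\Big\|\sup_{I'\subset I}\big|\nu(I')-n|I'|\big|\Big\|_4\le C\sqrt{1+n|I|},\tag{10}
$$
where the supremum is over subintervals.

(i) By symmetry, consider the left tail. Applying (10) to the $O(\log T)$ intervals $[0,2^k/n]$ needed to reach $u_{-T}$ gives
$$
\sup_{u\le u_{-T}}\frac{|\nu([0,u])-nu|}{\sqrt{1+nu}}=O_P\big((\log T)^{1/4}\big).\tag{11}
$$
Where $nu\ge(\log T)^{3/4}$, it follows that $\hat W/u\to1$ uniformly in probability and that $Q_n(x)=O_P((\log T)^{1/2})$. Elsewhere, the total number $\nu$ of draws below $x$ is $O_P((\log T)^{3/4})$. The definition gives $Q_n(x)\le2m\nu$ whenever $\nu\le n/2$, which proves (i).

(ii) Use a grid of mesh $\delta'=T'^{-3}$. By (T1) and a union bound, the maximum of $|Z|^2$ on this grid is at most $C\log T'$ with probability tending to one. By (10), the oscillation of $\sigma_tZ(t)/\sigma_s$ over $[s,s+\delta']$ has $L^4$ norm at most $C\sqrt{\delta'}$. The largest of these oscillations is therefore $O_P((T'\delta')^{1/4})=O_P(T'^{-1/2})$. Finally, $\sigma_t$ and $w(t)$ change by factors $1+O(\sqrt{\delta'})$ between grid points. This proves (ii).

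(iii) The second claim is the preceding argument with $T'=T$. The first follows from (ii), because $|\hat F_j(x)-u_t|/v_t\le C|Z(t)|T^{-20}$. ∎

For a nonstationary start, fix $\varepsilon>0$. By convergence in total variation, the chains can be coupled with stationary ones so that, with probability at least $1-\varepsilon$, they agree after a fixed time. All counts then change by a bounded amount. This preserves (11), and changes $Z$ by $O(T^{-20})$ on $[-T,T]$. As $\varepsilon$ is arbitrary, Lemma 6 holds under (A), and it suffices to prove the next lemma for stationary chains.

**Lemma 7.** *Let $\hat M^a$ be $\sqrt{S_n}$ if $w\equiv1$, and $\sqrt{Q_n}$ if $w=\sqrt\tau$, computed on shuffle $a$, where $a=0$ denotes the original draws. Then*
$$
\sup_{b_0,\dots,b_N}\Big|\mathbb P(\hat M^a\le b_a,\ 0\le a\le N)-\prod_{a=0}^N\mathbb P(M_T\le b_a)\Big|\to0.
$$

**Proof.** We combine the martingale decomposition of Gordin and Lifšic (1978) with Lindeberg's replacement method. Condition on the shuffles, and let $\Pi_i^a$ be the permutation matrix used at time $i$ in shuffle $a$.

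*Martingale approximation.* By Riesz–Thorin interpolation, $P^i-\pi$ has norm at most $2\lambda^{2i/k}$ on $L^k(\pi)$, for $k=2,3,4$. Hence $\tilde g_t=\sum_{i\ge0}P^ig_t$ satisfies $\|\tilde g_t\|_k^k\le Cv_t^{1-k/2}$. Write
$$
g_t(X_i)=d_{t,i}+P\tilde g_t(X_{i-1})-P\tilde g_t(X_i),\qquad d_{t,i}=\tilde g_t(X_i)-P\tilde g_t(X_{i-1}).
$$
The $d_{t,i}$ are martingale differences, and $\mathbb E\,d_{s,i}d_{t,i}=\rho(s,t)$. Let $\mathbf d_{t,i}\in\mathbb R^m$ collect them over the chains, and define
$$
\xi_i=\big(n^{-1/2}w(t)H\Pi^a_i\mathbf d_{t,i}\big)_{t\in\mathcal G,\,0\le a\le N},\qquad\Xi_i=\xi_1+\dots+\xi_i .
$$
These vectors have dimension $D=O(T^4)$. Each coordinate of $\xi_i$ has third absolute moment at most $C/(nT^{20})$, and bounded fourth moment.

The remaining terms telescope within batches. Each coordinate of $(wHZ^a)_{t,a}-\Xi_n$ is thus $n^{-1/2}$ times a sum of centred functions of $\mathbf X$ at $K+1$ distinct times, each with bounded variance. By the spectral gap, its variance is $O(K/n)$. The largest coordinate is therefore $o_P(\eta)$.

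*Replacement.* Let the $G_i$ be independent centred Gaussian vectors with the covariances of the $\xi_i$, independent of the chains. Put $\phi_i(z)=\mathbb E\phi(z+G_{i+1}+\dots+G_n)$. Then
$$
\mathbb E\phi(\Xi_n)-\mathbb E\phi\Big(\sum_iG_i\Big)=\sum_i\mathbb E\big[\phi_i(\Xi_{i-1}+\xi_i)-\phi_i(\Xi_{i-1}+G_i)\big].
$$
Expand each term to second order. The linear terms vanish, and the remainders add up to $O(D^3\eta^{-3}T^{-20})$. The quadratic terms are
$$
\tfrac12\,\mathbb E\big[\partial_{kl}\phi_i(\Xi_{i-1})\Delta_i^{kl}\big],\qquad\Delta_i^{kl}=\mathbb E(\xi_i^k\xi_i^l\mid\mathbf X_{i-1})-\mathbb E\,\xi_i^k\xi_i^l .
$$
Replace $\Xi_{i-1}$ by $\Xi_{\max(i-1-L,0)}$, with $L=T^2$. By Hölder's inequality with exponents $3$ and $3/2$, the total cost is $O(D^3\eta^{-3}LT^{-20})=O(T^{-3})$. Since $\Delta_i^{kl}$ is a centred function of $\mathbf X_{i-1}$, each resulting expectation is zero or $O(\eta^{-2}\lambda^L)$. Their sum is $O(nT^{10}\lambda^{T^2})=o(1)$.

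*Independence of the shuffles.* The covariance of $\sum_iG_i$ between the indices $(s,a)$ and $(t,a')$ is
$$
w(s)w(t)\rho(s,t)\,\frac1n\sum_iH\Pi_i^a(\Pi_i^{a'})^\top H^\top .
$$
The matrix average is the identity if $a=a'$. Otherwise, it is a nearly equally weighted average of $K$ independent bounded centred matrices, hence $O_P(K^{-1/2})$. By (5), we may replace $\sum_iG_i$ by $N+1$ independent copies of $(wY)_{\mathcal G}$.

All these errors are uniform in the levels $b_a\ge1$, and smaller levels are covered by monotonicity. By (6) and (8), the stated approximation holds for the grid maxima of $w|HZ^a|$. These maxima exceed $c\sqrt{\log T}$ with probability tending to one. By (9) and Lemma 6, they differ from the $\hat M^a$ by $O_P(T^{-1/2})$. A last application of (8) concludes. ∎

### A.5 Proofs of the results of Sections 2 and 3

**Proof of Theorem 1.** Take $w\equiv1$ and $\kappa_n$ as in Lemma 5. Lemma 1(i)–(ii) gives $\underline\gamma_\pm\ge1/\Lambda$. Changing $\kappa_n$ by $o(1)$, we may therefore assume $\kappa_n\in[1/\Lambda,1]$.

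Since $\sum_ip_i\to\log2$, we have $T\Psi(b_T)\asymp1$, and so $b_T^2\sim2\log T$. Consequently $T\Psi(b_T)\sim e^{(\beta_n-b_T^2)/2}$ and $b_T^2=\beta_n+O(1)$. By (7),
$$
\mathbb P(M_T^2\le\beta_n+y)=\exp\Big(-e^{-(\beta_n+y-b_T^2)/2}\sum_ip_i\Big)+o(1)=\exp(-2\kappa_ne^{-y/2})+o(1).
$$
This is uniform for bounded $y$, and then for all $y$ by monotonicity. Lemma 7 gives (2). Sharpness follows from Example 4. ∎

**Proof of Corollary 1.** Repeat the proof with one chain, $H=1$, $r=1$, no shuffle, and $v_t$ in place of $\hat W$. Only Lemma 6(i) changes. With probability at least $1-\varepsilon$, no value $F(\theta)$ is below $\varepsilon/n$. On this event the statistic is $O(\varepsilon)$ for $u<\varepsilon/n$. By (11), it is $O_P(\sqrt{\log T})$ for $\varepsilon/n\le u\le u_{-T}$. The right tail is symmetric. ∎

**Proof of Proposition 1.** (i) Theorem 1 gives $S_n/(2\log T)\to1$ in probability, and $Q_n\le\Lambda S_n+o_P(\log T)$. By Lemma 6, with probability tending to one, $S_n$ equals its supremum over $\log T\le|t|\le T$. There $\tau_t\ge1-o(1)$ by Lemma 1(ii), which gives the lower bound.

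(ii) Take $w=\sqrt\tau$. In (7), $w_{J_i}^2\to\tau_*$ uniformly over all blocks but the first, and $p_1\to0$. Hence
$$
\mathbb P(M_T^2\le b_T^2+\tau_*y)\to\exp(-e^{-y/2}\log2).
$$
Set $\beta_n'=b_T^2/\tau_*-2\log(2/\log2)$ and apply Lemma 7.

To find the order of $b_T$, recall that $\frac12\le\sum_kp_{I_k}(b_T)\le q$. The first $q$ cells contribute $o(1)$. For the others, the bounds in the proof of Lemma 2(i) give $\log p_{I_k}(b_T)\sim-b_T^2/(2\tau_*)$ uniformly. Thus $b_T^2\sim2\tau_*\log T$.

(iii) By Lemma 6(i)–(ii), for a small fixed $\varepsilon$, both suprema may be restricted to $T^\varepsilon\le|t|\le T$ with probability tending to one. On this set $\tau_t/\tau_*=1+o(1/\log T)$, while $S_n=O_P(\log T)$. ∎

**Proof of Proposition 2.** The coupling above changes each $\hat V_k$ by $O(1/n)$, so we may assume stationarity. Then $\mathbb E\hat V_k=2v_t(1-\varrho_k)$, where $\varrho_k$ is the lag-$k$ autocorrelation of $A_t$.

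Each summand of $\hat V_k$ has second moment at most $2v_t$, and summands $k+l$ steps apart have correlation at most $\lambda^l$. Thus $\mathrm{Var}(\hat V_k/v_t)\le CT/(nv_t)\le CT^{-39}$ for $|t|\le T$. There are $O(T^5)$ pairs of a lag and a grid point, so the largest deviation of $\hat V_k/v_t$ from its mean over these pairs is $O_P(T^{-17})$.

Between adjacent grid points, $\hat V_k$ changes by at most three times the increment of $\hat F$. This increment is uniformly $O_P(\delta v_t)$ by Lemma 6(ii). The mean of $\hat V_k$ changes by $O(\delta v_t)$, and $\hat F(1-\hat F)/v_t=1+O_P(T^{-19})$. Summing over lags and using $|\varrho_k|\le\lambda^k$ gives
$$
\sup_{|t|\le T}|\hat\tau(x)-\max(1,\tau_t)|=O_P(T^{-2}).
$$
By Lemma 1(ii), $\hat\tau/\tau_t=1+O_P(T^{-1}\log T)$ uniformly on $\log T\le|t|\le T$. Outside this set, $Q_n(x)=o_P(\log T)$ uniformly by Lemma 6, while $\hat\tau\ge1$ and $\tau_t\ge1/\Lambda$. Since $S_n/(2\log T)\to1$ in probability, the result follows. ∎

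**Proof of Proposition 3.** (i) As in Hoeffding (1952), we use the asymptotic independence of the permuted statistics. Let $\mathsf G_n$ be the continuous distribution function of $M_T$ for $w=\sqrt\tau$. By Lemma 7, $(\mathsf G_n(\hat M^a))_{0\le a\le N}$ converges to a vector of independent uniform variables. Ties therefore have vanishing probability, and the rank of $\hat M^0$ is asymptotically uniform.

(ii) Condition on the draws. Each shuffled $\hat F_j(x)$ has mean $\hat F(x)$ and variance $O(1/K)$, and the same holds for left limits. Bracketing at finitely many quantiles of $\hat F$ gives $\sup_x|\hat F_j-\hat F|\to0$ in probability, uniformly in the draws. Moreover, $m^{-1}\sum_j|\hat F_j-\hat F|\le4\hat F(1-\hat F)$, so
$$
1-\hat R^{-2}(x)=\frac{\hat B(x)}{\hat F(x)(1-\hat F(x))}\le4\max_j|\hat F_j(x)-\hat F(x)|.
$$
Every shuffled statistic thus tends to $1$ in probability. The original one is bounded away from $1$ with probability tending to one. ∎

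**Proof of Corollary 2.** Stack the $d$ grids in the proof of Lemma 7. The dimension is still $O(T^4)$. Covariances between margins are given by $\Sigma$, multiplied by the same matrix averages, so the shuffles again yield independent copies of one Gaussian vector. Property (8) passes to a maximum of $d$ variables by a union bound. Conclude as in Proposition 3(i). ∎

## Appendix B Calculations for the examples

For a set $A$ of probability $p$,
$$
\tau(A)=1+2\sum_{k\ge1}\frac{\mathbb P(X_k\in A\mid X_0\in A)-p}{1-p},\tag{12}
$$
and the $k$th summand is at most $\lambda^k$ in absolute value. Examples 1–3 are symmetric, so it suffices to take $A=(x,x']$ with $x<x'\le\infty$ and $x\to\infty$. The Metropolis chains in Examples 2 and 3 are reversible and geometrically ergodic (Mengersen and Tweedie, 1996), so they satisfy (A). For a standard Gaussian target, $X_0-x$ given $X_0\in A$ is stochastically smaller than an exponential variable of rate $x$.

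**Example 1.** Here $\lambda$ is the absolute value of the autoregressive coefficient. Outside an event of conditional probability $e^{-x}$, we have $X_0\le x+1$. Then $X_k>x$ requires a centred Gaussian variable of variance at most $1$ to exceed $(1-\lambda)x-1$. The conditional probabilities in (12) are therefore $O(e^{-cx})$, uniformly in $k$ and $x'$. Hence $\tau(A)=1+O(e^{-cx})$, with a smaller $c$. So $\gamma_\pm=1$, and Proposition 1(iii) applies with $\tau_*=1$, since $\log|t|\sim2\log x$.

**Example 2.** Let $k\le\log^2x$. With conditional probability $1-O(kx^{-1/2})$, three things hold:

- $X_0-x<x^{-1/2}$;
- the first $k$ proposed increments have absolute values in $(x^{-1/2},x^{1/2})$;
- the positive ones are rejected and the negative ones accepted.

For the last point, the chain stays above $x/2$, so each positive increment is accepted with probability at most $e^{-\sqrt x/2}$. On this event, $X_k\in A$ exactly when all $k$ increments are positive. The conditional probability in (12) is thus $2^{-k}+O(kx^{-1/2})$, and
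$$
\tau(A)=3+O(x^{-1/2}\log^4x)
$$
uniformly in $x'$. So $\gamma_\pm=1$, and Proposition 1(iii) applies with $\tau_*=3$.

**Example 3.** Far in the right tail, the first $k$ moves of the chain can be coupled with those of $\zeta$, independent of $X_0$, with probability tending to one. If $x'=\infty$, then $X_0-x$ is standard exponential, and the conditional probability in (12) tends to $\mathbb E\min(1,e^{\zeta_k})$. If $x'-x\to0$, it tends to $\mathbb P(\zeta_k=0)=\omega^k$, which is strictly smaller. Dominated convergence and (3) give the claims.

**Example 4.** For the first kernel, $\tau(A)=\Lambda$ for every $A$, so $\gamma\equiv1$. For the second, $P_\varepsilon$ is an orthogonal projection, and
$$
\Sigma(g,g)=\mathrm{Var}_\pi g+(\Lambda-1)\mathrm{Var}_\pi(P_\varepsilon g).
$$
If $g=\mathbb I_{A_t}$, then $\|g-P_\varepsilon g\|_2^2\le C\varepsilon v_t$, so $\tau_t\ge\Lambda-C\varepsilon$. If $g=\mathbb I_{A_t\setminus A_s}$, then $\|P_\varepsilon g\|_2^2\le C\pi(g)(t-s)/\varepsilon$, so $\tau(A_t\setminus A_s)\to1$ as $t-s\downarrow0$. Hence $\overline\gamma_\pm\le1/(\Lambda-C\varepsilon)$, and (3) applies.

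**Example 5.** The uniform law is reversible for this kernel. After the first jump, the pairs formed by a visited value and its holding time are i.i.d. The holding time has second moment at most $\int_0^12u^{-1}\cdot\frac32u^{1/2}\,du<\infty$. The regenerative central limit theorem therefore holds for every indicator.

Each chain visits order $n$ values, so with probability tending to one some value is below $n^{-0.65}$. The expected number of such values held for fewer than $n^{1/4}$ steps is $O(n^{1-0.975}\,n^{0.25-0.325})=o(1)$. By stationarity, the probability that a chain is below $n^{-0.65}$ at time $1$ or $n$ also vanishes. The pooled minimum is thus repeated at least $n^{1/4}$ times in one chain, with probability tending to one. The claim follows from (4).
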